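# Fractal Processes With an Unknown Origin: When Are Smoothing Splines Admissible?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum mean-square error (MMSE) estimator of a fractional Brownian motion (fBm) from its noisy samples is a fractional smoothing spline plus a correction attached to the origin of the process. Since the origin is seldom known, the correction is usually dropped. We ask whether one can do better. Our model is an fBm of known noninteger Hurst exponent $H>0$ whose origin is an unknown integer. It is observed at all integers in stationary Gaussian noise with a known, smooth, positive spectrum. Estimators, linear or not, are compared through the difference of their mean-square errors, integrated over the real line. We prove that the smoothing spline is minimax if and only if $H<1$, and admissible if and only if $H\le 1/2$. For $1/2<H<1$, an explicit shrinkage of the spline does better wherever the origin lies, although no estimator does so on a bounded interval. For $H>1$, we find the best shift-invariant estimator and the exact order of the tail of the error in locating the origin. Finally, we show that an admissible shift-invariant estimator exists if and only if $H\le 1/2$ or $H\ge 3/2$. A single unknown parameter thus produces a Stein phenomenon, whose range is delimited by the linear and the cubic splines.**

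***Index Terms*—Admissibility, fractional Brownian motion, fractional splines, minimax estimation, self-similar processes, smoothing splines, Stein phenomenon.**

## I. Introduction

A self-similar process has a distinguished point. The fBm $B_H(t)$ vanishes at $t=0$, and so do its first $\lfloor H\rfloor$ derivatives when $H>1$ [1], [2]. Blu and Unser [1] showed how this affects estimation. For $H<1$, the conditional mean of the process given its noisy samples is a smoothing spline of degree $2H$ plus a term that is localized at the origin. They recommended discarding that term, one reason being that the origin is generally unknown in applications. They then proved, for every noninteger $H$, that the spline alone is the best linear estimator that reproduces the polynomials of degree $\lfloor H\rfloor$.

The other justifications of splines that we know of are of two kinds. Some treat the polynomial part of the signal as arbitrary, through an unbiasedness constraint or an improper prior [3], [4]. Others assume that the boundary conditions are known. The most general result of the second kind is due to Unser [5], who identifies the MMSE estimator from finitely many measurements with a spline that obeys those conditions, in a framework that includes higher order fBm.

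Neither approach covers the situation that motivated the recommendation, in which the signal does have an origin but we do not know where. The purpose of this paper is to decide whether the spline can then be improved for all positions of the origin at once. In statistical terms, we ask whether it is *admissible*. Table I gives the answer for the model of Sections II and III, where the origin is one of the sampling instants.

**TABLE I.** Estimation of an fBm with an unknown integer origin (error integrated over $\mathbb R$, $H$ noninteger)

| Hurst exponent | Spline minimax | Spline admissible | Best shift-invariant estimator | Is the latter admissible? |
|---|---|---|---|---|
| $0<H\le 1/2$ | yes | yes | spline | yes |
| $1/2<H<1$ | yes | no | spline | no |
| $1<H<3/2$ | no | no | corrected spline | no |
| $H\ge 3/2$ | no | no | corrected spline | yes |

Improvements of the James–Stein type [6] are known for the drift of a Gaussian process [7], and of an fBm in particular [8]. There, the unknown is a whole function, whereas here it is one integer. Best invariant rules for a single location parameter are admissible under moment conditions [9], and there are examples of inadmissibility when such conditions fail [10]. In our problem, the quantity to be estimated is a random path, and the posterior distribution of the location is not even proper when $H<1$.

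We use several classical ideas: Pitman's estimator [11], Blyth's method [12], the connection between admissibility and recurrence due to Brown [13] and Eaton [14], and Stein's superharmonic perturbations [15]. The admissibility proof for $H\ge3/2$ is an adaptation of Eaton's argument. To our knowledge, the question and the classification in Table I are new.

In Section II, we collect the properties of the spline estimator that we need. In Section III, we compute the likelihood of the origin and determine how well the origin can be located. The main results are in Section IV. The longer proofs are in the Appendices.

## II. Fractional Spline Estimators

We fix a noninteger $H>0$ and set
$$N=\lfloor H\rfloor,\qquad s=2H+1,\qquad Q=\sum_{l=0}^{N}(H-l).$$
Thus, $Q=H$ for $H<1$, $Q=2H-1$ for $1<H<2$, and $Q>3$ for $H>2$.

We denote by $\mathcal P$ the polynomials of degree at most $N$. For a function $f$, we write $J_tf=(f(t),\dots,f^{(N)}(t))^{\mathsf T}$, and $\Pi_tf\in\mathcal P$ is its Taylor polynomial at $t$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, or to $L^2(I)$ when they carry the subscript $I$. We also write $\langle t\rangle=1+|t|$. The letters $c,C$ stand for positive constants that depend only on the model and on parameters already fixed.

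The normalized fBm of [1], [2] is
$$B_H(t)=\frac1{\sqrt{2\pi}}\int\frac{e^{j\omega t}-\sum_{l=0}^N(j\omega t)^l/l!}{|\omega|^{s/2}}\,\mathrm d\hat W(\omega),\tag{1}$$
where $\hat W$ is the Fourier transform of a real Gaussian white noise. Its paths are $C^N$, and $J_0B_H=0$. It follows from (1) that $B_H-\Pi_\theta B_H$ has the same law as $B_H(\cdot-\theta)$.

The data are $Y=\{y[k]=x(k)+n[k]\}_{k\in\mathbb Z}$. *Throughout the paper, the noise $n$ is zero-mean, stationary, Gaussian, and independent of $x$. Its power spectrum $\Lambda(\omega)$ is known, infinitely differentiable, and strictly positive.* White noise is the basic example. The smoothing spline of [1] is
$$\tilde x(t)=\sum_{k\in\mathbb Z}y[k]\varphi(t-k),\qquad\hat\varphi(\omega)=\frac{|\omega|^{-s}}{R_0(\omega)+\Lambda(\omega)},\tag{2}$$
where
$$R_t(\omega)=\sum_{k\in\mathbb Z}\frac{e^{j(\omega+2\pi k)t}}{|\omega+2\pi k|^{s}}.$$

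***Lemma 1:*** Let $x=B_H$, $e=x-\tilde x$, and $K(t,u)=\mathcal E\{e(t)e(u)\}$.

1) The function $\varphi$ is $C^N$, with $|J_t\varphi|\le C\langle t\rangle^{-N-2}$. Moreover, $\sum_kp(k)\varphi(t-k)=p(t)$ for all $p\in\mathcal P$.
2) The process $e$ is independent of the $(N+1)$th-order differences of $Y$, and $K(t+1,u+1)=K(t,u)$.
3) We have $|\mathcal E\{e(t)J_0e\}|\le C\langle t\rangle^{-N-2}$ and $\int K(t,0)\,\mathrm dt=\Lambda(0)$.
4) If $\mathbf a_k\in\mathbb R^{N+1}$ is a summable sequence and $\sum_k\mathbf a_k^{\mathsf T}J_ke=0$ almost surely, then all the $\mathbf a_k$ vanish.

The proof is in Appendix I. We take as data space the sequences with $\sum_k|y[k]|\langle k\rangle^{-N-2}<\infty$. It contains the samples of the polynomials in $\mathcal P$ and, since $H<N+1$, almost every realization of $Y$. On this space, (2) defines a $C^N$ function.

By item 4, the matrix $\boldsymbol\Sigma=\operatorname{Cov}(J_0e)$ is invertible. For $k\in\mathbb Z$, we define
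$$\boldsymbol\xi_k=\boldsymbol\Sigma^{-1/2}J_k\tilde x,\qquad\ell_k=e^{-|\boldsymbol\xi_k|^2/2},\qquad m_k(t)=-\boldsymbol\rho(t-k)^{\mathsf T}\boldsymbol\xi_k,\tag{3}$$
where $\boldsymbol\rho(t)=\boldsymbol\Sigma^{-1/2}\mathcal E\{e(t)J_0e\}$. These three quantities are computed from the spline alone. By item 3, $|\boldsymbol\rho|$ is integrable and $\sum_k|\boldsymbol\rho(t-k)|$ is bounded. The Cauchy–Schwarz inequality therefore gives
$$\Big\|\sum_k\alpha_km_k\Big\|^2\le C\sum_k\alpha_k^2|\boldsymbol\xi_k|^2.\tag{4}$$

## III. Fractal Processes With an Unknown Origin

From now on, $x(t)=B_H(t-\theta)$, where $\theta\in\mathbb Z$ is unknown. We write $P_\theta$ and $\mathcal E_\theta$ for the corresponding probability and expectation.

### A. Likelihood and Posterior Mean

***Theorem 1:*** There is a shift-invariant, $\sigma$-finite measure $M$ on the data space such that, for every $\theta\in\mathbb Z$, the law of $Y$ under $P_\theta$ is $\ell_\theta\,\mathrm dM$. Moreover,
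$$\mathcal E_\theta\{x(t)\mid Y\}=\tilde x(t)+m_\theta(t).\tag{5}$$

*Proof:* Let $Y^\circ$ be $Y$ minus the samples of $\Pi_0\tilde x$. By polynomial reproduction, $Y^\circ$ does not change when an element of $\mathcal P$ is added to $Y$. It is thus a function of the $(N+1)$th-order differences of $Y$. The data are determined by $(Y^\circ,\boldsymbol\xi_0)$, and
$$\boldsymbol\xi_k(Y)=\mathbf U_k\boldsymbol\xi_0(Y)+\boldsymbol\xi_k(Y^\circ),$$
where $\mathbf U_k$ is conjugate to the unit triangular matrix that maps $J_0p$ to $J_kp$ for $p\in\mathcal P$. In particular, $\det\mathbf U_k=1$, and $(Y^\circ,\boldsymbol\xi_k)$ also determines $Y$.

We realize all the models on one probability space by taking $x=B_H-\Pi_\theta B_H$. Then $e$ and $Y^\circ$ do not depend on $\theta$, and they are independent by Lemma 1. Since $J_\theta x=0$, we have
$$\boldsymbol\xi_\theta=-\boldsymbol\Sigma^{-1/2}J_\theta e,$$
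which is a standard Gaussian vector independent of $Y^\circ$.

Let $M$ be the product of the law of $Y^\circ$ with $(2\pi)^{-(N+1)/2}\mathrm d\boldsymbol\xi_0$. Since $\det\mathbf U_\theta=1$, we may replace $\mathrm d\boldsymbol\xi_0$ by $\mathrm d\boldsymbol\xi_\theta$, and so $Y$ has the law $\ell_\theta\,\mathrm dM$. A delay of one sample carries $P_0$ to $P_1$ and $\ell_0$ to $\ell_1$; hence, it preserves $M$. Finally,
$$\mathcal E_\theta\{e(t)\mid Y\}=\mathcal E\{e(t)\mid J_\theta e\}=m_\theta(t).\qquad\blacksquare$$

For $H<1$, formula (5) is that of [1, Theorem 2]. For $H>1$, it is the counterpart on the infinite grid of the constrained spline of [5]. What we need in addition is the likelihood $\ell_k$. It says that $k$ is a plausible origin when the spline and its first $N$ derivatives are small there.

### B. Interaction Between Distant Candidates

Let $q_k=e^{-|\boldsymbol\xi_k|^2/10}$. We shall repeatedly use the bound
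$$\ell_k^{1/4}(1+|\boldsymbol\xi_k|)^2\le Cq_k.$$
We also set
$$L=\sum_{k\in\mathbb Z}\ell_k,\qquad L_T=\sum_{k=1}^T\ell_k,\qquad Z_k=\int\ell_0\ell_k\,\mathrm dM.$$
The probability measure $\mathrm dP^{(k)}=Z_k^{-1}\ell_0\ell_k\,\mathrm dM$ describes data for which both $0$ and $k$ are plausible origins.

By a *linear statistic*, we mean a sum $X=\sum_ib_iy[i]$ with $b_i=O(\langle i\rangle^{-N-2})$, such as a sample or a component of some $\boldsymbol\xi_i$. Its translate is $X_k=\sum_ib_iy[i+k]$.

***Lemma 2:***

1) For all integers $k$ and $i$,
$$\int q_0q_k\,\mathrm dM\le C\langle k\rangle^{-Q},\tag{6}$$
$$\int q_0q_kq_i\,\mathrm dM\le C\langle k\rangle^{-Q}\big(\langle i\rangle^{-Q}+\langle i-k\rangle^{-Q}\big).\tag{7}$$
2) As $k\to+\infty$, $k^QZ_k$ tends to a positive limit.
3) Let $X,X'$ be linear statistics. As $k\to+\infty$, the law of $(X,X'_k)$ under $P^{(k)}$ tends to the product of the laws of $X$ and $X'$ under $P_0$.
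4) Let $H<1$. Then
$$\int\max_{1\le k\le T}q_k\,\mathrm dM\le CT^H,\tag{8}$$
and, for every measurable $F\ge0$,
$$\liminf_{T\to\infty}\,T^{H-1}\int L_TF\,\mathrm dM\ge c\int F\,\mathrm dM.\tag{9}$$

The proof is in Appendix II. If $H>1$, then $Q>1$, and (6) shows that $L\le\sum_kq_k<\infty$ almost everywhere. If $H<1$, then (9), applied to $F=\ell_0\mathbf 1_{\{L\le\nu\}}$ for each $\nu$, shows that $L=\infty$ almost everywhere.

### C. Locating the Origin

***Proposition 1:*** Let $r\ge1$ be an integer. If $H<1$, every rule $\hat\theta(Y)$ satisfies $\sup_\theta P_\theta(|\hat\theta-\theta|>r)=1$. If $H>1$, then
$$c\,r^{1-Q}\le\inf_{\hat\theta}\sup_\theta P_\theta(|\hat\theta-\theta|>r)\le C\,r^{1-Q},$$
and the upper bound is achieved for all $r$ by $\hat\theta=\arg\min_k|\boldsymbol\xi_k|$.

*Proof:* For $H<1$, Theorem 1 and (8) give
$$\sum_{\theta=1}^TP_\theta(|\hat\theta-\theta|\le r)\le(2r+1)\int\max_{1\le k\le T}\ell_k\,\mathrm dM=o(T).$$

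For $H>1$, the minimizer exists because $L<\infty$. It satisfies
$$P_\theta(\hat\theta=k)\le\int_{\{\ell_k\ge\ell_\theta\}}\ell_\theta\,\mathrm dM\le\int\sqrt{\ell_\theta\ell_k}\,\mathrm dM\le C\langle k-\theta\rangle^{-Q},$$
which yields the upper bound.

For the lower bound, let $U$ and $V$ be the sums of $\ell_k$ over $\{1,\dots,r\}$ and $\{3r+1,\dots,4r\}$. No value of $\hat\theta$ is within distance $r$ of both sets. The sum of the $2r$ corresponding error probabilities is therefore at least
$$\int\min(U,V)\,\mathrm dM\ge\int\frac{UV}{U+V}\,\mathrm dM\ge\frac{\big(\int UV\,\mathrm dM\big)^2}{\int UV(U+V)\,\mathrm dM}.$$
Item 2 of Lemma 2 gives $\int UV\,\mathrm dM\ge cr^{2-Q}$. In each term of the denominator, two indices $k,k'$ belong to the same set, and (7) bounds the term by $C\langle k-k'\rangle^{-Q}r^{-Q}$. The denominator is thus at most $Cr^{2-Q}$. Dividing by $2r$ completes the proof. ∎

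## IV. Optimal Estimation With an Unknown Origin

### A. Comparing Estimators

An estimator is a function $\hat x=\tilde x+g$, where $g(t,Y)$ is jointly measurable. We identify estimators that agree $\mathrm dt\,\mathrm dM$-almost everywhere. The total error over $\mathbb R$ is infinite, so we use the spline as a reference. The *excess risk* on an interval $I$ is
$$\begin{aligned}\mathcal R_I(\theta,\hat x)&=\int_I\Big(\mathcal E_\theta|\hat x(t)-x(t)|^2-\mathcal E_\theta|\tilde x(t)-x(t)|^2\Big)\mathrm dt\\&=\mathcal E_\theta\|g-m_\theta\|_I^2-\mathcal E_\theta\|m_\theta\|_I^2,\end{aligned}\tag{10}$$
where the second line follows from (5). The subtracted term is at most $\|\boldsymbol\rho\|^2$. Hence, $\mathcal R=\mathcal R_{\mathbb R}$ is always well defined, with values in $[-\|\boldsymbol\rho\|^2,+\infty]$.

An estimator is *admissible on $I$* if no other has an excess risk on $I$ that is no larger for every $\theta$ and smaller for some $\theta$. When no interval is mentioned, $I=\mathbb R$. It is *minimax* if it minimizes $\sup_\theta\mathcal R(\theta,\cdot)$. It is *shift invariant* if delaying the data by one sample delays the estimate by one unit, in which case $\mathcal R$ does not depend on $\theta$.

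### B. The Best Shift-Invariant Estimator

Following Pitman's principle, we average the corrections with weights proportional to their likelihoods. We set $x^*=\tilde x+g^*$, where
$$g^*=0\quad(H<1),\qquad g^*=\sum_{k\in\mathbb Z}p_km_k,\quad p_k=\frac{\ell_k}L\quad(H>1).\tag{11}$$

***Theorem 2:*** For every noninteger $H>0$, the estimator $x^*$ is the unique shift-invariant estimator of least excess risk. It is minimax, and it is admissible on every bounded interval. In addition:

1) If $H<1$, every other shift-invariant estimator has infinite excess risk, and every estimator satisfies
$$\frac1T\sum_{\theta=1}^T\mathcal R(\theta,\hat x)\ge-C\,T^{H-1},\qquad T\ge1.\tag{12}$$
2) If $H>1$, then $\mathcal R(\theta,x^*)$ is a strictly negative constant.

The proof is in Appendix III.

### C. Admissibility

Although $x^*$ cannot be improved on any bounded interval, it can sometimes be improved on the whole line.

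***Theorem 3:*** Let $H>0$ be noninteger. The estimator $x^*$ is admissible if and only if $H\le1/2$ or $H\ge3/2$. In the remaining cases, it is improved as follows.

1) Let $1/2<H<1$. Choose $b$ large enough, then $\tau$ large enough, then $\epsilon>0$ small enough. The estimator
$$\hat x(t)=\left(1-\frac{\epsilon\,e^{-\tilde x(t)^2/(2b^2)}}{(\tau+|t|)^{1-H}}\right)\tilde x(t)\tag{13}$$
satisfies $\mathcal R(\theta,\hat x)\le-c\langle\theta\rangle^{H-1}$ for all $\theta\in\mathbb Z$.
2) Let $1<H<3/2$ and $0<\beta<3-2H$. Choose $\tau$ large enough, then $\epsilon>0$ small enough. The estimator
$$\hat x=x^*+\epsilon\sum_{k\in\mathbb Z}h_kp_k\,(m_k-g^*),\qquad h_k=\left(\frac{\tau}{\max(\tau,|k|)}\right)^{\beta},\tag{14}$$
satisfies $\mathcal R(\theta,\hat x)<\mathcal R(\theta,x^*)$ for all $\theta\in\mathbb Z$.

The proof is in Appendix IV. Together, Theorems 2 and 3 give Table I.

***Corollary 1:*** Let $H>0$ be noninteger. The smoothing spline is minimax if and only if $H<1$, and admissible if and only if $H\le1/2$. An admissible shift-invariant estimator exists if and only if $H\le1/2$ or $H\ge3/2$.

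Some comments may help in interpreting these results.

1) The estimator (13) pulls the spline slightly toward zero wherever it is already small. The point $t=0$ in the weight is an arbitrary reference, like the center of a James–Stein estimator, and need not be close to the true origin. By (12), the order $|\theta|^{H-1}$ of the gain cannot be improved.
2) The threshold $1/2$ comes from a simple balance. A shrinkage of strength $w(t)$ gains about $w(\theta)$ at the true origin. It loses about $\int w(t)^2\langle t-\theta\rangle^{-H}\mathrm dt$ at the other places where the signal is near zero. With $w(t)\propto|t|^{H-1}$, the two have the same order, provided that $w^2$ is locally integrable.
3) For $H>1$, the origin can be located, but it is occasionally confused with a distant point. By Proposition 1, the location error has tail exponent $Q-1$, which equals one at $H=3/2$. This is also the boundary between transience and recurrence for symmetric random walks with power-law steps, in agreement with [14].
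4) Both endpoints correspond to polynomial splines. At $H=1/2$, the linear smoothing spline is admissible. At $H=3/2$, the cubic smoothing spline is not even minimax, but it becomes admissible once it is corrected by (11).
5) No estimator gains more than $\|\boldsymbol\rho\|^2$ over the whole line. The spline therefore remains optimal for the error per unit time, and our results do not contradict the practical advice of [1].

## V. Conclusion

We have examined whether ignorance of the origin justifies estimating an fBm by a smoothing spline. In the sense of admissibility, it does so exactly when $H\le1/2$. In the minimax sense, it does so exactly when $H<1$. For noninteger $H$ strictly between $1/2$ and $3/2$, the family of models is shift invariant, and yet every shift-invariant estimator can be improved for all positions of the origin.

We have assumed that $H$ and $\Lambda$ are known and that the origin lies on the sampling grid. We have not treated off-grid origins or random fields, and we do not claim that (13) and (14) are themselves admissible.

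## Appendix I: Proof of Lemma 1

*a) Step 1—The basis function:* The function $\Phi_t=R_t/(R_0+\Lambda)$ is $2\pi$-periodic in $\omega$, and (2) gives
$$\varphi(t-k)=\frac1{2\pi}\int_{-\pi}^\pi\Phi_t(\omega)e^{-j\omega k}\,\mathrm d\omega.$$
Let $A_t$ be the series $R_t$ without its term $k=0$. Since $s>N+1$, the derivatives $\partial_t^lA_t$ with $l\le N$ are smooth functions of $\omega\in(-2\pi,2\pi)$, locally uniformly in $t$. We have
$$\Phi_t(\omega)=\frac{e^{j\omega t}+|\omega|^sA_t}{1+|\omega|^s(A_0+\Lambda)}.\tag{15}$$

Again because $s>N+1$, the function $|\omega|^s$ has a locally absolutely continuous derivative of order $N+1$. We can therefore integrate by parts $N+2$ times. The Fourier coefficients of $\partial_t^l\Phi_t$ are thus $O(\langle k\rangle^{-N-2})$, uniformly for $t\in[0,1]$, which proves the decay of $J_t\varphi$.

By (15), $\sum_k\varphi(t-k)e^{j\omega k}=e^{j\omega t}+O(|\omega|^s)$. Differentiating up to $N$ times at $\omega=0$ gives polynomial reproduction.

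*b) Step 2—The error process:* The polynomial terms in (1) cancel in $e$, so that
$$e(t)=\frac1{\sqrt{2\pi}}\int\frac{e^{j\omega t}-\Phi_t(\omega)}{|\omega|^{s/2}}\,\mathrm d\hat W(\omega)-\sum_k\varphi(t-k)n[k].\tag{16}$$
Let $\sum_kb_ky[k]$ be a finite sum that annihilates $\mathcal P$, and let $b(\omega)=\sum_kb_ke^{j\omega k}$. Its covariance with $e(t)$ is
$$\frac1{2\pi}\int_{-\pi}^\pi\big(R_t-\Phi_tR_0-\Phi_t\Lambda\big)\,\overline{b}\,\mathrm d\omega=0.$$
Since all the variables are jointly Gaussian, this proves the independence in item 2.

Similarly, $K(t,u)=\frac1{2\pi}\int_{-\pi}^\pi\Psi_{t,u}\,\mathrm d\omega$, where
$$\begin{aligned}\Psi_{t,u}&=R_{t-u}-\frac{R_t\overline{R_u}}{R_0+\Lambda}\\&=A_{t-u}+\frac{(A_0+\Lambda)e^{j\omega(t-u)}-e^{j\omega t}\overline{A_u}-e^{-j\omega u}A_t-|\omega|^sA_t\overline{A_u}}{1+|\omega|^s(A_0+\Lambda)}.\end{aligned}$$
The first expression gives $\Psi_{t+1,u+1}=\Psi_{t,u}$ and $\Psi_{t+k,u}=e^{j\omega k}\Psi_{t,u}$. The second shows that $\partial_u^l\Psi_{t,u}$, for $l\le N$, has the regularity in $\omega$ used in Step 1. This proves the decay in item 3. Moreover, $\Psi_{t,0}=\Lambda\Phi_t$, whence
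$$\sum_kK(t+k,0)=\Psi_{t,0}(0)=\Lambda(0).$$
Integrating over $t\in[0,1]$ completes item 3.

*c) Step 3—Nondegeneracy:* Let $a_{k,l}$ be the components of $\mathbf a_k$, and set
$$F(\omega)=\sum_{l=0}^N(j\omega)^l\sum_ka_{k,l}e^{j\omega k},\qquad G(\omega)=\sum_{k,l}a_{k,l}\,\partial_t^l\Phi_t(\omega)\big|_{t=k}.$$
By (16), the variance of $\sum_k\mathbf a_k^{\mathsf T}J_ke$ is
$$\frac1{2\pi}\int\frac{|F-G|^2}{|\omega|^s}\,\mathrm d\omega+\frac1{2\pi}\int_{-\pi}^\pi\Lambda|G|^2\,\mathrm d\omega.$$
If it vanishes, then $G=0$ and hence $F=0$. For fixed $\omega$, the polynomial $z\mapsto\sum_lz^l\sum_ka_{k,l}e^{j\omega k}$ then vanishes on the infinite set $j(\omega+2\pi\mathbb Z)$. Its coefficients are zero for every $\omega$, and so all the $a_{k,l}$ vanish. ∎

## Appendix II: Proof of Lemma 2

Let $\mathbf D_r=\operatorname{diag}(|r|^{H-l})_{0\le l\le N}$, so that $\det\mathbf D_r=|r|^Q$.

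*a) Step 1—Local nondeterminism:* We use the bump-function argument of Pitt [16]. Suppose that $r=\min(|i|,|i-k|)>0$. We claim that
$$\operatorname{Cov}(J_iB_H\mid J_kB_H)\succeq c\,\mathbf D_r^2.\tag{17}$$

Let $f$ be real, smooth, and compactly supported, with $J_0f=0$. Then (1), Fourier inversion, and the Cauchy–Schwarz inequality give
$$(\mathbf a^{\mathsf T}J_if+\mathbf b^{\mathsf T}J_kf)^2\le\operatorname{Var}(\mathbf a^{\mathsf T}J_iB_H+\mathbf b^{\mathsf T}J_kB_H)\int|\omega|^s|\hat f|^2\,\frac{\mathrm d\omega}{2\pi}.$$
Fix a smooth function $\psi$, supported in $(-1,1)$ and equal to one near zero. With $\mathbf v=\mathbf D_r\mathbf a$, define $f$ by
$$f(i+ru)=r^H\psi(u)\sum_{l=0}^Nv_l\frac{u^l}{l!}.$$
Then $J_0f=J_kf=0$ and $\mathbf a^{\mathsf T}J_if=|\mathbf v|^2$. By scaling, the integral is at most $C|\mathbf v|^2$. The variance is thus at least $c|\mathbf D_r\mathbf a|^2$ for every $\mathbf b$, which is (17). The case $k=0$ gives $\operatorname{Cov}(J_iB_H)\succeq c\mathbf D_i^2$.

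*b) Step 2—The bounds (6) and (7):* A zero-mean Gaussian vector $\boldsymbol\xi$ with covariance $\mathbf V$ satisfies
$$\mathcal E\,e^{-|\boldsymbol\xi|^2/10}=\det(\mathbf I+\mathbf V/5)^{-1/2}\le C\det(\mathbf I+\mathbf V)^{-1/2}.$$
After normalization, $q_0\,\mathrm dM$ is the law obtained from $P_0$ by adding an independent Gaussian polynomial to the data. This can only increase covariances. It therefore suffices to bound $\det(\mathbf I+\mathbf V)$ from below, where $\mathbf V$ is the covariance under $P_0$ of $\boldsymbol\xi_k$, or of the stacked vector $(\boldsymbol\xi_k,\boldsymbol\xi_i)$.

Let $\mathbf V'$ be the corresponding covariance of $J_kB_H$, or of $(J_kB_H,J_iB_H)$. Since $J_kB_H=\boldsymbol\Sigma^{1/2}\boldsymbol\xi_k+J_ke$ and $\operatorname{Cov}(J_ke)=\boldsymbol\Sigma$, we have $\mathbf I+\mathbf V'\preceq C(\mathbf I+\mathbf V)$.

In the first case, Step 1 gives $\det(\mathbf I+\mathbf V')\ge c\langle k\rangle^{2Q}$. In the second, the Schur complement formula and (17) give
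$$\det(\mathbf I+\mathbf V')\ge\det\big(\mathbf I+\operatorname{Cov}(J_kB_H)\big)\det\big(\mathbf I+\operatorname{Cov}(J_iB_H\mid J_kB_H)\big)\ge c\langle k\rangle^{2Q}\langle r\rangle^{2Q},$$
which also holds when $r=0$. This proves item 1.

*c) Step 3—Asymptotics:* Unless indicated otherwise, covariances in this step are taken under $P_0$. Let $\mathbf V_k=\operatorname{Cov}(\boldsymbol\xi_k)$ and $\mathbf F_k=\mathbf D_k^{-1}\boldsymbol\Sigma^{1/2}$. As $k\to\pm\infty$, we have $\mathbf F_k\to0$, and $\mathbf F_k\boldsymbol\xi_k-\mathbf D_k^{-1}J_kB_H\to0$ in mean square. Self-similarity then gives
$$\mathbf F_k(\mathbf I+\mathbf V_k)\mathbf F_k^{\mathsf T}\to\operatorname{Cov}(J_{\pm1}B_H)\succ0.\tag{18}$$
Since $Z_k=\mathcal E_0\ell_k=\det(\mathbf I+\mathbf V_k)^{-1/2}$, item 2 follows.

In the representation (1), the components of $\mathbf D_k^{-1}J_kB_H$ have integrands of the form $|k|^{1/2}f(|k|\omega)$, where $f\in L^2$ depends only on the component and on the sign of $k$. These dilates tend weakly to zero. Set $\boldsymbol\chi_k=(\mathbf I+\mathbf V_k)^{-1/2}\boldsymbol\xi_k$, whose covariance is at most $\mathbf I$. By (18), $\operatorname{Cov}(X,\boldsymbol\chi_k)\to0$ for every fixed linear statistic $X$.

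The measure $P^{(k)}$ is $P_0$ reweighted by $e^{-|\boldsymbol\xi_k|^2/2}$. It is therefore zero-mean Gaussian, with
$$\operatorname{Cov}^{(k)}(X,X')=\operatorname{Cov}(X,X')-\operatorname{Cov}(X,\boldsymbol\chi_k)\operatorname{Cov}(\boldsymbol\chi_k,X').\tag{19}$$
The variance of $X$ thus tends to its value under $P_0$. The law of $X'_k$ under $P^{(k)}$ is that of $X'$ under $P^{(-k)}$, so the second marginal converges as well.

For the cross-covariance, write $X'=\mathbf u^{\mathsf T}\boldsymbol\xi_0+\zeta$, where $\zeta=X'(Y^\circ)$ is a linear statistic that annihilates $\mathcal P$. Then $X'_k=\mathbf u^{\mathsf T}\boldsymbol\xi_k+\zeta_k$. By (19),
$$\operatorname{Cov}^{(k)}(X,\boldsymbol\xi_k)=\operatorname{Cov}(X,\boldsymbol\chi_k)(\mathbf I+\mathbf V_k)^{-1/2}\to0.$$
The spectral integrands of $\zeta_k$, for both the signal and the noise, are those of $\zeta$ multiplied by $e^{j\omega k}$. Hence, the variance of $\zeta_k$ is constant, and $\operatorname{Cov}(X,\zeta_k)\to0$ by the Riemann–Lebesgue lemma. Formula (19) now gives $\operatorname{Cov}^{(k)}(X,\zeta_k)\to0$, which proves item 3.

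*d) Step 4—The case $H<1$:* Here, $\xi_k$ is a scalar and $\xi_k-\xi_0$ depends only on $Y^\circ$. For fixed $Y^\circ$,
$$\int\max_{1\le k\le T}q_k\,\mathrm d\xi_0\le C+\max_{1\le k\le T}\xi_k-\min_{1\le k\le T}\xi_k.$$
Under $P_0$, $\xi_k$ is a constant multiple of $B_H(k)-e(k)$. The expectation of the right-hand side is therefore at most $C(T^H+\sqrt{\log2T})$, which proves (8).

By item 2, $T^{H-1}\mathcal E_0L_T$ has a positive limit. By (7), $\mathcal E_0L_T^2\le CT^{2-2H}$. The variables $\bar L_T=L_T/\mathcal E_0L_T$ are thus bounded in $L^2(P_0)$. For any finite linear combination $X$ of samples, item 3 and the divergence of $\sum_kZ_k$ give
$$\mathcal E_0\{e^{jX}\bar L_T\}=\frac{\sum_{k=1}^TZ_k\,\mathcal E^{(k)}e^{jX}}{\sum_{k=1}^TZ_k}\to\mathcal E_0e^{jX}.$$
These exponentials span a dense subspace of the square-integrable functions of $Y$, so $\bar L_T\to1$ weakly. Consequently,
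$$\int\bar L_TF\,\mathrm dM\ge\mathcal E_0\{\bar L_T\min(F/\ell_0,\nu)\}\to\mathcal E_0\min(F/\ell_0,\nu).$$
Letting $\nu\to\infty$ proves (9). ∎

## Appendix III: Proof of Theorem 2

*a) Step 1—Bounded intervals:* Let $I$ be bounded. Then
$$\sum_\theta\mathcal E_\theta\|m_\theta\|_I^2=\int_I\sum_\theta|\boldsymbol\rho(t-\theta)|^2\,\mathrm dt<\infty.$$
With the convention $\infty\cdot0=0$, we claim that
$$\sum_\theta\mathcal E_\theta\|g-m_\theta\|_I^2=\sum_\theta\mathcal E_\theta\|g^*-m_\theta\|_I^2+\int L\,\|g-g^*\|_I^2\,\mathrm dM.\tag{20}$$

For $H>1$, this is the bias–variance identity for the weights $p_\theta$, multiplied by $L$ and integrated. For $H<1$, almost every $Y$ satisfies $L=\infty$ and $\sum_\theta\ell_\theta\|m_\theta\|_I^2<\infty$. For such $Y$, the sum $\sum_\theta\ell_\theta\|g-m_\theta\|_I^2$ is infinite unless $\|g\|_I=0$, and (20) follows.

Taking $g=0$ shows that the first sum on the right of (20) is finite. Any estimator that does as well as $x^*$ on $I$ for all $\theta$ must therefore coincide with $x^*$ on $I$. This proves admissibility on $I$.

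*b) Step 2—Shift-invariant estimators:* If $g$ is shift invariant and $I=[0,1]$, the left-hand side of (20) equals $\mathcal E_0\|g-m_0\|^2$. Hence,
$$\mathcal R(\theta,\hat x)=\mathcal R(\theta,x^*)+\int L\,\|g-g^*\|_{[0,1]}^2\,\mathrm dM.$$
This proves optimality and uniqueness. When $H<1$, it also shows that the excess risk is infinite unless $g=0$.

For $H>1$, it remains to check that $g^*\ne0$. Fix $Y$ with $\sum_kq_k<\infty$, and regard $\mathbf a_k=-p_k\boldsymbol\Sigma^{-1/2}\boldsymbol\xi_k$ as a deterministic summable sequence. Then $g^*(t)$ is the covariance of $e(t)$ with $\sum_k\mathbf a_k^{\mathsf T}J_ke$, a variable in the closed span of $e$. If $g^*$ vanishes identically, this variable is zero. By Lemma 1, this forces $\boldsymbol\xi_0=0$. Thus, $\|g^*\|>0$ almost everywhere.

*c) Step 3—Bayes risks:* For a nonzero, finitely supported sequence $\pi_k\ge0$, set
$$L_\pi=\sum_k\pi_k\ell_k,\qquad g_\pi=\frac1{L_\pi}\sum_k\pi_k\ell_km_k,\qquad\mathcal B(\pi)=\int L_\pi\|g_\pi-g^*\|^2\,\mathrm dM.$$
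Completing the square gives
$$\sum_k\pi_k\big(\mathcal R(k,\hat x)-\mathcal R(k,x^*)\big)=\int L_\pi\|g-g_\pi\|^2\,\mathrm dM-\mathcal B(\pi).\tag{21}$$

For $H<1$, (4) and (8) yield
$$\mathcal B(\mathbf 1_{[1,T]})\le C\int\frac{\sum_{k=1}^T\ell_k^2\xi_k^2}{L_T}\,\mathrm dM\le C\int\max_{1\le k\le T}q_k\,\mathrm dM\le CT^H.\tag{22}$$
Together with (21), this proves (12).

For $H>1$, we follow Eaton [14] and take $\pi_k=f_k^2$. By symmetrization,
$$L_\pi(g_\pi-g^*)=\frac1{2L}\sum_{k,i}(f_k^2-f_i^2)\,\ell_k\ell_i\,(m_k-m_i).$$
Since $\sum_{k,i}(f_k+f_i)^2\ell_k\ell_i\le4LL_\pi$, the Cauchy–Schwarz inequality gives
$$L_\pi\|g_\pi-g^*\|^2\le\sum_{k,i}(f_k-f_i)^2\,\frac{\ell_k\ell_i}L\,\|m_k-m_i\|^2.$$
Because $L\ge\sqrt{\ell_k\ell_i}$, the coefficient of $(f_k-f_i)^2$ is at most $Cq_kq_i$. It follows from (6) that
$$\mathcal B(f^2)\le C\sum_{k,i}(f_k-f_i)^2\langle k-i\rangle^{-Q}.\tag{23}$$
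In particular, $\mathcal B(\mathbf 1_{[1,T]})\le C\sum_k\min(|k|,T)\langle k\rangle^{-Q}=o(T)$.

In both cases, we take $\pi=\mathbf 1_{[1,T]}$ in (21), divide by $T$, and let $T\to\infty$. This gives $\sup_\theta\mathcal R(\theta,\hat x)\ge\mathcal R(0,x^*)$, so $x^*$ is minimax. ∎

## Appendix IV: Proof of Theorem 3

Step 1 proves admissibility. Step 2 treats the estimator (13), and Steps 3–5 treat (14).

*a) Step 1—Admissibility:* Suppose that $\mathcal R(\theta,\hat x)\le\mathcal R(\theta,x^*)$ for all $\theta$. By (21) and the triangle inequality,
$$\int L_\pi\|g-g^*\|^2\,\mathrm dM\le4\,\mathcal B(\pi).\tag{24}$$
We must deduce that $g=g^*$.

Let $H\le1/2$, and set $G_T=\int L_T\|g\|^2\,\mathrm dM$. By (22) and (24), $G_T\le CT^H$. By (9),
$$c\int\|g\|^2\,\mathrm dM\le\liminf_{T\to\infty}T^{H-1}G_T.\tag{25}$$
If $H<1/2$, the right-hand side is zero, and so $g=0$.

If $H=1/2$, we only obtain $\int\|g\|^2\,\mathrm dM<\infty$. We feed this information back into the risk inequality, in the spirit of Karlin [17]. Let $b_k=\int\langle g,\ell_km_k\rangle\,\mathrm dM$. For any finitely supported sequence $\alpha_k$, (4) gives
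$$\Big(\sum_k\alpha_kb_k\Big)^2\le C\int\|g\|^2\,\mathrm dM\;\sum_k\alpha_k^2\int\ell_k^2\xi_k^2\,\mathrm dM.$$
The last integral is finite and independent of $k$. Hence, $b_k$ is square-summable, which implies that $\sum_{k=1}^Tb_k=o(\sqrt T)$. The hypothesis $\mathcal R(k,\hat x)\le0$ reads $\mathcal E_k\|g\|^2\le2b_k$. Thus, $G_T=o(\sqrt T)$, and (25) gives $g=0$.

Now let $H\ge3/2$, so that $Q\ge2$. If $F$ is the discrete-time Fourier transform of $f$, Parseval's identity gives
$$\sum_{k,i}(f_k-f_i)^2\langle k-i\rangle^{-2}\le C\int_{-\pi}^\pi|\omega|\,|F(\omega)|^2\,\mathrm d\omega.$$
Choose $F$ proportional to $1/\max(|\omega|,\delta)$, normalized so that $f_0=1$. The integral is then $O(1/\log(1/\delta))$. Since it is continuous in $f$ for the square-sum norm, truncation yields finitely supported sequences with $f_0=1$ for which (23) is arbitrarily small. For these, $L_\pi\ge\ell_0$, and (24) gives $\mathcal E_0\|g-g^*\|^2=0$.

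*b) Step 2—Shrinkage for $1/2<H<1$:* Let $w(t)=(\tau+|t|)^{H-1}$ with $\tau\ge1$, and let $v(t)=\mathcal E_0\tilde x(t)^2$. Since $\tilde x=B_H-e$ under $P_0$, we have $1+v(t)\ge c\langle t\rangle^{2H}$.

Under $P_\theta$, the increment $\tilde x(\theta+t)-\tilde x(\theta)$ is a function of $Y^\circ$ and is independent of $e$, while $\tilde x(\theta)=-e(\theta)$. The Gaussian variable $\tilde x(\theta+t)$ therefore has variance $v(t)$, and its covariance with $e(\theta+t)$ is $-K(t,0)$.

The estimator (13) corresponds to $g=-\epsilon w\,\tilde x\exp(-\tilde x^2/(2b^2))$. Evaluating the Gaussian expectation $\mathcal E_\theta\{g^2-2ge\}$ gives the exact formula
$$\mathcal R(\theta,\hat x)=\epsilon^2\int\frac{w(\theta+t)^2\,v(t)}{(1+2v(t)/b^2)^{3/2}}\,\mathrm dt-2\epsilon\int\frac{w(\theta+t)\,K(t,0)}{(1+v(t)/b^2)^{3/2}}\,\mathrm dt.\tag{26}$$

By Lemma 1 and dominated convergence, all sufficiently large $b$ satisfy
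$$\int K(t,0)\,(1+v(t)/b^2)^{-3/2}\,\mathrm dt\ge\Lambda(0)/2.$$
Next, uniformly in $\theta$,
$$\left|\frac{w(\theta+t)}{w(\theta)}-1\right|\le\Big(1+\frac{|t|}\tau\Big)^{1-H}-1.$$
Since $|K(t,0)|\le C\langle t\rangle^{-2}$, the integral of this bound against $|K(t,0)|$ tends to zero as $\tau\to\infty$. For large $\tau$, the second integral in (26) is thus at least $w(\theta)\Lambda(0)/4$ for all $\theta$.

The first integral is at most $C\int w(t)^2\langle t-\theta\rangle^{-H}\mathrm dt$. This is finite for $\theta=0$. For $\theta\ne0$, it is at most
$$C\int|t|^{2H-2}|t-\theta|^{-H}\,\mathrm dt=C|\theta|^{H-1}\int|u|^{2H-2}|u-1|^{-H}\,\mathrm du.$$
The last integral converges because $1/2<H<1$. Altogether,
$$\mathcal R(\theta,\hat x)\le\big(C\epsilon^2-\epsilon\Lambda(0)/2\big)\,w(\theta),$$
which proves item 1.

*c) Step 3—The risk of (14):* From now on, $1<H<3/2$, so that $1<Q<2$ and $0<\beta<2-Q$. Let $u_k=m_k-g^*$, and note that $\sum_kp_ku_k=0$.

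For all $i$ and $k$, we have $p_i|\boldsymbol\xi_i|^2\le|\boldsymbol\xi_k|^2+1$. This is clear if $|\boldsymbol\xi_i|\le|\boldsymbol\xi_k|$. Otherwise, set $z=|\boldsymbol\xi_i|^2-|\boldsymbol\xi_k|^2$ and use $p_i\le e^{-z/2}$ and $ze^{-z/2}\le1$. It follows from (4) and $\sum_ip_i=1$ that
$$\|g^*\|+\|u_k\|\le C(1+|\boldsymbol\xi_k|)\quad\text{for every }k.\tag{27}$$

Define the even sequence
$$a_k=-\int\frac{\ell_0\ell_k}L\,\langle u_0,u_k\rangle\,\mathrm dM.$$
By (27), (6), and $L\ge\sqrt{\ell_0\ell_k}$, both $|a_k|$ and $\mathcal E_0\{p_k\|u_k\|^2\}$ are at most $C\langle k\rangle^{-Q}$.

The perturbation in (14) equals $\epsilon\sum_k(h_k-h_\theta)p_ku_k$. We expand the square in (10), apply Jensen's inequality to the quadratic term, and use $|h_k-h_\theta|\le1$. This gives
$$\mathcal R(\theta,\hat x)-\mathcal R(\theta,x^*)\le C\epsilon^2\sum_k\frac{|h_\theta-h_k|}{\langle k-\theta\rangle^{Q}}-2\epsilon\sum_k(h_\theta-h_k)\,a_{k-\theta}.\tag{28}$$

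*d) Step 4—Asymptotics of $a_k$:* We prove that
$$|k|^Qa_k\to\kappa>0\qquad\text{as }|k|\to\infty.\tag{29}$$
We have $a_k/Z_k=\mathcal E^{(k)}\Theta_k$, where $\Theta_k=-\langle u_0,u_k\rangle/L$. By Lemma 2, it suffices to show that this expectation has a positive limit as $k\to+\infty$. The variables $\Theta_k$ are uniformly integrable, because (27) and $L\ge\sqrt{\ell_0\ell_k}$ give
$$\mathcal E^{(k)}|\Theta_k|^{3/2}\le CZ_k^{-1}\int q_0q_k\,\mathrm dM\le C.$$

Let $S=\sum_i\ell_im_i=Lg^*$. Split $L=L_-+L_+$ and $S=S_-+S_+$ according to whether $i\le k/2$ or $i>k/2$. By (7), the indices at distance more than $\nu$ from both $0$ and $k$ satisfy
$$\sum_i\mathcal E^{(k)}\{\ell_i(1+\|m_i\|)\}\le C\nu^{1-Q},$$
uniformly in $k$. By (6), the same bound holds under $P_0$ for the indices $|i|>\nu$.

We apply item 3 of Lemma 2 to the finitely many remaining terms, and then let $\nu\to\infty$. This shows that, under $P^{(k)}$, the triples
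$$(L_-,S_-,m_0)\qquad\text{and}\qquad\big(L_+,S_+(\cdot+k),m_k(\cdot+k)\big)$$
converge jointly in law, as elements of $\mathbb R\times L^2\times L^2$. The limits are two independent copies $(L,S,m_0)$ and $(L',S',m_0')$ of the triple under $P_0$.

The scalar products of $S_-$ or $m_0$ with $S_+$ or $m_k$ tend to zero in probability. This follows from the same truncation, since distant translates of the components of $\boldsymbol\rho$ become orthogonal. Consequently,
$$\lim_{k\to\infty}\frac{a_k}{Z_k}=\mathcal E\left\{\frac{\langle m_0,S\rangle+\langle m_0',S'\rangle}{(L+L')^2}-\frac{\|S\|^2+\|S'\|^2}{(L+L')^3}\right\}.\tag{30}$$
Each of the four terms is integrable, being bounded by $C(1+|\boldsymbol\xi_0|^2+|\boldsymbol\xi_0'|^2)/\sqrt{\ell_0\ell_0'}$.

To find the sign of (30), cut $\mathbb R$ into unit intervals and use the shift invariance of $M$ and $L$. For any bounded function $F$, this gives
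$$\mathcal E_0\{F(L)\langle u_0,g^*\rangle\}=\int F(L)\Big\langle\sum_i\ell_iu_i,\;g^*\Big\rangle_{[0,1]}\mathrm dM=0.$$
The rearrangement is justified by $\mathcal E_0\{\|u_0\|\|g^*\|\}<\infty$. For fixed $L'$, take $F(L)=L/(L+L')^2$. We may then replace $\langle m_0,S\rangle$ by $L\|g^*\|^2$ in (30), and likewise for the primed term. By symmetry,
$$\lim_{k\to\infty}\frac{a_k}{Z_k}=2\,\mathcal E\left\{\frac{LL'\,\|g^*\|^2}{(L+L')^3}\right\}.$$
This is positive because $\|g^*\|>0$ almost surely, which proves (29).

*e) Step 5—Superharmonicity of $h$:* Let $\tau\ge1$, $r=\max(\tau,|\theta|)$, and $z_0=\theta/r$. Then
$$h_\theta-h_k=h_\theta\,\eta(k/r),\qquad\eta(z)=1-\max(\tau/r,|z|)^{-\beta}.$$
Since $\max(\tau/r,|z_0|)=1$, we have $|\eta(z)|\le C|z-z_0|$ for $|z-z_0|\le1/2$. We also have $|\eta(z)|\le1+|z|^{-\beta}$ everywhere. With constants independent of $\tau$ and $\theta$, it follows that
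$$\frac{|\eta(z)|}{|z-z_0|^Q}\le\begin{cases}C\big(|z-z_0|^{1-Q}+|z|^{-\beta}\big),&|z|\le2,\\C|z|^{-Q},&|z|>2.\end{cases}\tag{31}$$
This majorant is integrable.

After division by $h_\theta r^{1-Q}$, the two sums in (28) can be compared with Riemann sums of step $1/r$. The term $k=\theta$ vanishes. The term $k=0$ vanishes if $|\theta|\le\tau$ and is $O(r^{\beta-1})$ otherwise. Hence, by (31), the first sum in (28) is at most $Ch_\theta r^{1-Q}$.

For the second sum, we claim that, as $\tau\to\infty$ and uniformly in $\theta$,
$$r^{Q-1}\sum_k\eta(k/r)\,a_{k-\theta}=\kappa\int\frac{\eta(z)}{|z-z_0|^Q}\,\mathrm dz+o(1).\tag{32}$$
Indeed, by (31), the regions $|z|<\delta$, $|z-z_0|<\delta$, and $|z|>1/\delta$ contribute arbitrarily little to either side when $\delta$ is small and $r$ is large. On their complement, the integrands are uniformly bounded and Lipschitz, and (29) applies uniformly because $|k-\theta|\ge\delta r$.

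It remains to bound the integral in (32) from below. If $|\theta|\le\tau$, then $\eta\ge0$ everywhere, $\eta\ge1-2^{-\beta}$ for $|z|\ge2$, and $|z_0|\le1$. The integral is therefore at least a positive constant.

If $|\theta|>\tau$, then $|z_0|=1$ and $\eta(z)\ge1-|z|^{-\beta}$. The substitution $z\mapsto1/z$ on $|z|>1$ gives
$$\int\frac{1-|z|^{-\beta}}{|z-1|^Q}\,\mathrm dz=\int_{-1}^1\frac{(1-|z|^\beta)\,(|z|^{Q-2}-|z|^{-\beta})}{|z-1|^Q}\,\mathrm dz,$$
which is positive because $\beta<2-Q$.

For $\tau$ large enough, (28) thus becomes
$$\mathcal R(\theta,\hat x)-\mathcal R(\theta,x^*)\le(C\epsilon^2-c\epsilon)\,h_\theta\,r^{1-Q}\qquad\text{for all }\theta\in\mathbb Z.$$
The right-hand side is negative for small $\epsilon$, which proves item 2. ∎
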